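\documentclass[11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title[Sharp discretization rates for the ordered Weber problem]{Sharp Discretization Rates for the Euclidean Ordered Weber Problem under Spatial Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much accuracy is lost when each random demand of an ordered Weber problem is replaced by $m$ weighted points. We consider Euclidean distances in a fixed dimension $d\ge2$, at least two demands with finite first moments, and nonnegative, non-increasing ordered weights. A discretization rule sees one demand law at a time and leaves deterministic demands unchanged. We prove that the best worst-case relative optimality gap has order $m^{-2}$ for the min-sum objective and order $m^{-1-1/d}$ for every other such vector of ordered weights. There are no logarithmic factors. The upper bounds are attained by deterministic rules, with constants depending only on $d$; we do not analyze their running time. The lower bounds cover randomized rules, with constants that also depend on the number of demands and on the ordered weights. In particular, order $\eps^{-1/2}$ points per demand suffice for a $(1+\eps)$-optimal min-sum location in every fixed dimension, although order $\eps^{-d/(d+1)}$ points are needed to approximate an expected distance function to the same accuracy.
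\end{abstract}

\section{Introduction}

The Weber problem asks for a facility that minimizes a weighted sum of distances to given demands. Its ordered version assigns a second weight to each distance according to its rank, and includes the median, center, $k$-sum and centdian objectives \cite{NP}. When a demand is a region or a random vector, its distance to the facility becomes an integral \cite{CMP}. The usual remedy is to replace each demand by finitely many points and solve the resulting finite problem.

Blanco and Mart\'inez-Ant\'on \cite{BM} study this approach for ordered objectives and general demand laws. For $m$ random samples per demand, they state an optimality gap of order $m^{-1/2}$ \cite[Theorem 6]{BM}. For spherically symmetric demands replaced by their centers, they bound the gap by twice the ordered sum of the weighted mean radii \cite[Theorem 8]{BM}. Both arguments bound the uniform error in the objective and then double it. This principle, found in Geoffrion \cite{Geo}, is also standard in the analysis of demand point aggregation \cite{FLRT}.

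The strongest known bounds on the uniform error come from the study of coresets for the geometric median; see Table~\ref{tab:review}. On the line, about $\eps^{-1/2}$ points are necessary \cite{Baker} and sufficient \cite{HHHW} to approximate a sum of distances within a factor $1\pm\eps$. The closest work to ours is that of Afshani and Schwiegelshohn \cite{AS}. They show that the answer in fixed dimension is $\eps^{-d/(d+1)}$, up to logarithmic factors. Guarantees on solutions rather than values have mainly been studied for uniform samples \cite{CKP}.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Guarantee} & \textbf{Dim.} & \textbf{Points per demand} & \textbf{Reference}\\
\midrule
Ordered solutions, by sampling & fixed & $O(\eps^{-2})$ & \cite{BM}\\
Comparisons of costs, by sampling & any & $O(\eps^{-2}\log\eps^{-1})$ & \cite{CKP}\\
All values & $1$ & $\tilde\Theta(\eps^{-1/2})$ & \cite{Baker,HHHW}\\
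All values & any & $\tilde O(\sqrt d\,\eps^{-1})$ & \cite{HHHW}\\
All values & fixed & $\tilde\Theta(\eps^{-d/(d+1)})$ & \cite{AS}\\
\midrule
Min-sum solutions & fixed, $\ge2$ & $\Theta(\eps^{-1/2})$ & Theorem~\ref{thm:main}\\
Other convex ordered solutions & fixed, $\ge2$ & $\Theta(\eps^{-d/(d+1)})$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Discretization sizes for accuracy $\eps$. A tilde hides logarithmic factors. The first row has instance-dependent constants, and the next four concern a single finite point set.}
\label{tab:review}
\end{table}

The goal of this paper is to find the best possible guarantee on the \emph{solution}, over all rules that discretize the demands separately. Some separation is needed for the question to have content, since a procedure that sees the whole instance can put every point at an optimal location. We find that the passage through uniform errors gives the right order for all convex ordered objectives except one, the original objective of Weber.

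\medskip\noindent\textbf{Main Contributions.}
All results concern Euclidean distances in a fixed dimension $d\ge2$, and rules in the sense of Definition~\ref{def:rule}.
\begin{enumerate}
\item For the min-sum objective, we construct a rule with relative gap $O(m^{-2})$ for all laws with finite first moment. To our knowledge, the best previous guarantee is the $\tilde O(m^{-1-1/d})$ that follows from \cite{AS}.
\item We prove that every rule has worst-case gap $\Omega(m^{-2})$ for the min-sum objective, and $\Omega(m^{-1-1/d})$ for every non-constant, non-increasing vector of nonnegative ordered weights. One demand uniform on a ball, together with deterministic demands, suffices.
\item We show that $m$ points can approximate the gradient of the expected distance to any bounded demand with uniform error $O(1/m)$. This yields the upper bound $O(m^{-1-1/d})$ for all convex ordered objectives, and removes the logarithmic factors from the upper bound of \cite{AS}.
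\end{enumerate}

For strongly convex objectives it is classical that the optimality gap is quadratic in the gradient error \cite{BS}. That observation does not give the first result, because the curvature can be arbitrarily small when the demand lies near a line. The main step is to show that little curvature forces the mass into a nearly one-dimensional arrangement, which few moments can describe.

Several ingredients are borrowed. Partitions into differences of dyadic cubes appear in \cite{Arya,CDPX}, and the separation of near and far fields comes from the fast multipole method \cite{GR}. Our covering lemma is inspired by the multiscale comparisons of mass and flatness in \cite{Jones,ENV}. The lower bound uses Bakhvalov's bumps in empty cells \cite{Bak} and the Fourier representation of the distance, familiar from energy statistics \cite{MJ}.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:prelim} defines the model and states the main theorem. Section~\ref{sec:grad} approximates gradients and values. Section~\ref{sec:sum} treats the min-sum objective and completes the upper bounds. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} concludes.

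\section{Preliminaries}\label{sec:prelim}

Fix $d\ge2$. We write $|\cdot|$ for the Euclidean norm and $\B$ for the closed unit ball. Put $u(v)=v/|v|$ for $v\neq0$, and $u(0)=0$. For a finite measure $\mu$ with finite first moment, let
\[
F_\mu(y)=\int|y-x|\,d\mu(x),\qquad G_\mu(y)=\int u(y-x)\,d\mu(x).
\]
The function $F_\mu$ is convex, and $G_\mu$ is its gradient away from the atoms of $\mu$.

Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ with $\lambda_1>0$. Define $\O_{\bm\lambda}(f)=\sum_i\lambda_if_{(i)}$, where $f_{(1)}\ge\dots\ge f_{(n)}$ are the sorted entries of $f$. This function is monotone and sublinear. An \emph{instance} consists of weights $\omega_i>0$ and probability laws $\mu_i$ with finite first moments. The problem of \cite{BM} is
\[
\rho^\star=\min_{y\in\R^d}\rho(y),\qquad
\rho(y)=\O_{\bm\lambda}\big(\omega_1F_{\mu_1}(y),\dots,\omega_nF_{\mu_n}(y)\big).
\]

\begin{definition}[Discretization Rule]\label{def:rule}
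A \emph{rule of size $m$} assigns to a law $\mu_i$ a possibly random probability measure $\nu_i$ with at most $m$ support points, located anywhere in $\R^d$. It leaves Dirac measures unchanged. It may depend on $d,n,\bm\lambda$ and $i$, but not on the weights $\omega_j$ or on the other laws. We denote by $\hat\rho$ the objective with each $\mu_i$ replaced by $\nu_i$.
\end{definition}

This includes replacement by centers, sampling with a fixed sample size, quantization and cubature. It does not include the adaptive choice of sample sizes in \cite{BM}, which uses the whole instance.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $n\ge2$, and put
\[
\gamma=\begin{cases}2&\text{if }\lambda_1=\lambda_n,\\ 1+1/d&\text{if }\lambda_1>\lambda_n.\end{cases}
\]
There are $C$ and $m_0$ depending only on $d$, and $c>0$ depending only on $d,n,\bm\lambda$, such that the following hold for $m\ge m_0$.
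\begin{enumerate}
\item[(i)] There is a deterministic rule of size $m$, with $\supp\nu_i\subset\supp\mu_i$, such that on every instance every minimizer $\hat y$ of $\hat\rho$ satisfies
\[
\rho(\hat y)\le(1+Cm^{-\gamma})\rho^\star .
\]
\item[(ii)] For every rule of size $m$ there is an instance with $\rho^\star>0$ and
\[
\E\,\rho(\hat y)\ge(1+cm^{-\gamma})\rho^\star ,
\]
however $\hat y$ is chosen among the minimizers of $\hat\rho$. In this instance $\mu_1$ is uniform on $\B$ and the other demands are deterministic.
\end{enumerate}
\end{theorem}

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line.

Our rules are defined by moment conditions. Given finitely many $\mu$-integrable Borel functions, called \emph{tests}, we say that a finitely supported nonnegative measure $\nu$ \emph{matches} $\mu$ if it gives the same integral to each test. We then write
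\[
U=F_\nu-F_\mu .
\]

\begin{lemma}[Richter \cite{Richter}; see also \cite{BT}]\label{lem:richter}
For any finite measure $\mu$ on $\R^d$ and any $k$ tests, there is a matching measure supported on at most $k$ points of $\supp\mu$.
\end{lemma}

Families of tests can be combined by taking unions. They can also be restricted: if tests for $\mu|_A$ are multiplied by $\one_A$, then any $\nu$ matching $\mu$ on the products has $\nu|_A$ matching $\mu|_A$. We use both facts freely.

We also use Cauchy's estimate in the following form. Suppose $f$ is holomorphic and $|f|\le M$ on a ball of radius $R$ in $\mathbb C^d$. At distance $r\le R/2$ from the center, its Taylor polynomial of degree less than $k$ has error at most
\begin{equation}\label{eq:taylor}
2M(r/R)^k .
\end{equation}
For real $v_0\ne0$, the norm $(\sum_jv_j^2)^{1/2}$ extends holomorphically to the complex ball of radius $|v_0|/4$ about $v_0$. Its modulus there lies between $|v_0|/2$ and $2|v_0|$.

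\begin{lemma}\label{lem:far}
Let $\mu$ have mass at most $1$ and support in $\B$, and let $0<\eps\le1$. There are at most $C\log^d(2/\eps)$ tests that force $\nu(\R^d)=\mu(\R^d)$, $\supp\nu\subset\B$, and $|U(y)|\le\eps$ for $|y|\ge8$.
\end{lemma}
\begin{proof}
Take $\one_{\R^d\setminus\B}$ and the monomials of degree less than $k=\lceil\log_2(64/\eps)\rceil$. Applying \eqref{eq:taylor} to $x\mapsto|y-x|$ gives $|U(y)|\le8|y|(4/|y|)^k\le64\cdot2^{-k}$.
\end{proof}

\section{Moment Matching and Gradient Approximation}\label{sec:grad}

Fix a half-open cube $Q_0$ and consider its dyadic subcubes. The \emph{join} of a collection of these cubes is the smallest dyadic cube containing them all. A \emph{ring} is a set $P=Q\setminus H$, where $Q$ is a dyadic cube and $H$ is empty or a proper dyadic subcube of $Q$. We call $Q$ the outer cube and denote its side by $s(P)$.

Every dyadic subcube of $Q$ that meets $P$ has at least half of its volume in $P$. Comparing volumes, any family of disjoint rings therefore satisfies
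\begin{equation}\label{eq:pack}
\sum_{P:\ \dist(y,P)\le D}\min\{s(P),D\}^d\le CD^d\qquad(y\in\R^d,\ D>0).
\end{equation}

\begin{lemma}\label{lem:rings}
Let $N\ge1$, and let $\mu$ be a measure on $Q_0$ with mass at most $Nq$ and no atom heavier than $q/2$. Then $Q_0$ can be partitioned into at most $CN$ rings, each of mass at most $q$.
\end{lemma}
\begin{proof}
Consider a ring $P=Q\setminus H$ of mass $M>q$. The dyadic cubes $T\subset Q$ with $\mu(T\cap P)>M/2$ are nested. There is a smallest one, say $T$, because no atom has mass at least $M/2$.

If $H\subset T$, split $P$ into $Q\setminus T$ and the sets $T_i\setminus H$, where the $T_i$ are the children of $T$. Otherwise $H$ and $T$ are disjoint and lie in different children $S_i$ of their join $S$. In that case split $P$ into $Q\setminus S$, the sets $S_i\setminus(T\cup H)$, and the $T_i$. In both cases there are at most $2^{d+1}+1$ nonempty pieces, and each is a ring of mass at most $M/2$.

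Start from $Q_0$ and repeat this operation on every ring heavier than $q$. For $j\ge0$, the split rings with mass in $(2^jq,2^{j+1}q]$ are disjoint, so there are at most $2^{-j}N$ of them. Hence there are at most $2N$ splits.
\end{proof}

\begin{proposition}\label{prop:grad}
Let $\mu$ have bounded support and mass at most $M$, and let $N\ge1$. There are at most $CN$ tests such that every matching $\nu$ satisfies
\[
\sup_{y\in\R^d}|G_\nu(y)-G_\mu(y)|\le CM/N .
\]
In particular, $U$ is Lipschitz with constant $CM/N$.
\end{proposition}
\begin{proof}
Put $q=M/N$. At most $2N$ points have mass above $q/2$. We take their indicators as tests and restrict to the remaining points. Choose $Q_0\supset\supp\mu$ and partition it by Lemma~\ref{lem:rings}.

Let $\mathcal D$ consist of $Q_0$, the outer cubes of the rings, and all their joins. Closing a set of nodes of a rooted tree under joins at most doubles its size, so $\mathcal D$ has at most $CN$ members. For $S\in\mathcal D$, let $b_S$ be its center and $kS$ its concentric dilate by $k$. Let $X_S$ be the union of the rings that do not meet $9S$. We use the following tests:
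\begin{itemize}
\item the indicator of $\R^d\setminus Q_0$;
\item $\one_P$ times each monomial of degree less than $2d$, for each ring $P$;
\item the coordinates of $\one_{X_S}(x)\,u(b_S-x)$, for each $S\in\mathcal D$.
\end{itemize}

Write $\Delta_P(y)=\int_Pu(y-x)\,d(\nu-\mu)(x)$. Since $\nu(P)=\mu(P)\le q$, we have
\begin{equation}\label{eq:cell}
|\Delta_P(y)|\le Cq\min\{1,s(P)/\dist(y,P)\}^{2d}.
\end{equation}
This follows from \eqref{eq:taylor} when $s(P)\le c\dist(y,P)$, and from $|u|\le1$ otherwise.

Suppose $T$ is a dyadic cube and $y\notin3T$. Every point of $T$ is at distance at least the side of $T$ from $y$. By \eqref{eq:cell} and a comparison of volumes,
\begin{equation}\label{eq:cluster}
\sum_{P:\ \text{outer cube of }P\,\subset\,T}|\Delta_P(y)|\le Cq .
\end{equation}
This proves the result for $y\notin3Q_0$. For any other $y$, choose a cube $S\in\mathcal D$ of least side $s$ with $y\in3S$.

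\emph{Rings meeting $9S$.} By \eqref{eq:pack}, at most $C$ of them have $s(P)\ge s$. The outer cubes of the others lie in the $18^d$ dyadic cubes of side $s/2$ that make up $9S$. Within each of these, the join $T$ of those outer cubes belongs to $\mathcal D$ and has side less than $s$. Thus $y\notin3T$, and \eqref{eq:cluster} applies. All rings meeting $9S$ therefore contribute at most $Cq$.

\emph{Rings in $X_S$.} The last group of tests gives $\sum_{P\subset X_S}\Delta_P(b_S)=0$. For such a ring put $D_P=\dist(b_S,P)\ge4s$. Then $\dist(y,P)\ge cD_P$, and $|u(y-x)-u(b_S-x)|\le Cs/D_P$ on $P$. Taking the geometric mean of the resulting bound and the bound from \eqref{eq:cell}, we obtain
\[
|\Delta_P(y)-\Delta_P(b_S)|\le Cq\,(s/D_P)^{1/2}\min\{1,s(P)/D_P\}^{d}.
\]
By \eqref{eq:pack}, the rings with $2^js\le D_P<2^{j+1}s$ contribute at most $Cq2^{-j/2}$. Summing over $j$ proves the gradient bound. The Lipschitz bound follows by integration along segments.
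\end{proof}

\begin{corollary}\label{cor:values}
Let $\mu$ have mass at most $1$ and support in $\B$, and let $0<\eps\le1$. There are at most $C\eps^{-d/(d+1)}$ tests that force $\sup_y|U(y)|\le\eps$.
\end{corollary}
\begin{proof}
Use Proposition~\ref{prop:grad}, and add the tests $x\mapsto|b-x|$ for $b$ in an $N^{-1/d}$-net of $8\B$ with at most $CN$ points. Then $U$ vanishes on the net, so $|U|\le CN^{-1-1/d}$ on $8\B$. Take $N$ to be a large multiple of $\eps^{-d/(d+1)}$, and use Lemma~\ref{lem:far} outside $8\B$.
\end{proof}

\section{The Min-Sum Objective: Error Bounds}\label{sec:sum}

We measure curvature along a segment $\sigma=[y,z]$ with midpoint $b$ by
\[
j_x(\sigma)=|y-x|+|z-x|-2|b-x|,\qquad
J_\mu(\sigma)=\int j_x(\sigma)\,d\mu(x)=F_\mu(y)+F_\mu(z)-2F_\mu(b).
\]
By convexity, these quantities are nonnegative and do not increase on passing to a subsegment. Suppose $\sigma$ has length $2\ell$, and let $H(x)$ be the squared distance from $x$ to its line. Off that line, the second derivative of $|\cdot-x|$ along $\sigma$ is $H(x)/|\cdot-x|^3$. Hence
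\begin{equation}\label{eq:curv}
j_x(\sigma)\ge\frac{\ell^2H(x)}{(|x-b|+\ell)^3}.
\end{equation}

Given $\mu$ and $\eps$, call $\sigma$ \emph{flat} if $J_\mu(\sigma)\le\eps$. We shall make $U$ almost constant on every flat segment. By \eqref{eq:curv}, there is little mass to the side of one flat segment. The next lemma turns this into a bound on the mass to the side of \emph{any} member of a family of nearly parallel flat segments.

Write $x=(x_1,x')\in\R\times\R^{d-1}$. For $t>0$, put
\[
\Gamma(b)=\{x:\ |x_1-b_1|\le26(|x'-b'|+t)\}.
\]

\begin{lemma}\label{lem:cover}
Let $\mu$ be a finite measure on $\B$, let $t\le1$ be a power of two, and let $\emptyset\ne Y\subset8\B$. Suppose that
\[
\int_{\Gamma(b)}\frac{d\mu(x)}{t+|x-b|}\le a\qquad\text{for every }b\in Y.
\]
Then the relatively open set
\[
Z=\{x\in\B:\ |x_1-b_1|<|x'-b'|+2t\ \text{ for some }b\in Y\}
\]
satisfies $\mu(Z)\le Ca$.
\end{lemma}
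\begin{proof}
Consider the dyadic subintervals $I$ of $I_0=[-16,16)$ with length $|I|\ge t$. Put $Y_I=\{b\in Y:b_1\in I\}$. Call $I$ \emph{thick} if $Y_I$ contains two points $b,\tilde b$ with $|b'-\tilde b'|>|I|$. The interval $I_0$ is not thick.

Let $\mathcal T$ consist of those $I$ for which $Y_I\neq\emptyset$ and no strict ancestor is thick. For $I\in\mathcal T$, any two points of $Y_I$ satisfy $|b'-\tilde b'|\le2|I|$, and hence $|b-\tilde b|\le3|I|$. Choose two representatives in $Y_I$, not necessarily distinct, which witness thickness if $I$ is thick.

For $s\in I_0$, let $I(s)$ be the smallest member of $\mathcal T$ containing $s$, and let $p^1(s),p^2(s)$ be its representatives. Define
\[
W(x)=\int_{I_0}\sum_{k=1}^2\frac{\one_{\Gamma(p^k(s))}(x)}{t+|x-p^k(s)|}\,ds .
\]
The hypothesis gives $\int W\,d\mu\le64a$. It remains to show that $W\ge1/28$ on $Z$.

Take $x\in Z$ and a corresponding $b\in Y$. Put $r=|x-b|\le9$ and $I_*=I(b_1)$. The interval $I_*$ is thick or has length $t$, since otherwise its child containing $b_1$ would belong to $\mathcal T$.

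Suppose first that $r\ge10|I_*|$. Choose $I\in\mathcal T$ containing $I_*$ with $r/20<|I|\le r/10$. Since $r\le2|x'-b'|+2t$ and $t\le r/10$, we have $|x'-b'|\ge0.4r$. For $s\in I$, the point $p=p^1(s)$ lies in $Y_I$, so
\[
|x'-p'|\ge0.2r,\qquad|x-p|\le1.3r .
\]
Thus $x\in\Gamma(p)$ and $t+|x-p|\le28|I|$. This gives $W(x)\ge1/28$.

Suppose now that $r<10|I_*|$. We have $I(s)=I_*$ for all $s\in I_*$, and both representatives satisfy $|x-p|\le13|I_*|$. If $|I_*|=t$, then $x\in\Gamma(p)$ for both. If $I_*$ is thick, one of them has $|x'-p'|>|I_*|/2$, so $x\in\Gamma(p)$ for that one. In either case $W(x)\ge1/14$.
\end{proof}

Put $K=416$, and write $K\sigma$ for the concentric dilate of $\sigma$. In the next two proofs, $C_\eta$ may depend on a parameter $\eta$, while $C$ does not.

\begin{lemma}\label{lem:scale}
Let $\mu$ have mass at most $1$ and support in $\B$. Let $\eps,\eta\in(0,1]$, and let $t$ be a power of two with $\sqrt\eps\le t\le1$. There are at most $C_\eta t^{-1/2}\eps^{-1/4}$ tests such that every matching $\nu$ satisfies
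\[
|U(y)-U(z)|\le C\eta\,\eps\,(\sqrt\eps/t)^{1/2}
\]
for all $\sigma=[y,z]\subset8\B$ with length in $(t/2,t]$ and with $K\sigma$ flat.
\end{lemma}
\begin{proof}
Put $N=t^{-1/2}\eps^{-1/4}$, so that $N\ge1/t\ge1$. Include the test $\one_{\R^d\setminus\B}$.

By a finite covering of the sphere, it suffices to treat the segments whose unit direction $w$ is within $1/108$ of a fixed unit vector. Take that vector as the first coordinate axis. Let $Y$ be the set of midpoints of these segments, which we may assume is nonempty. Write such a segment as $\sigma=[b-\ell w,b+\ell w]$, with $t/4<\ell\le t/2$.

\emph{Step 1: the mass to the side of the segments.} Let $x\in\Gamma(b)$ and $r=|x-b|$. If $r\le Kt/8$, then $j_x(K\sigma)\ge2K\ell-2r\ge t$. Otherwise,
\[
r\le27|x'-b'|+26t\le27|x'-b'|+r/2 .
\]
In that case $H(x)^{1/2}\ge|x'-b'|-r/108\ge r/108$, and we apply \eqref{eq:curv}. In both cases,
\[
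j_x(K\sigma)\ge ct^2/(t+r).
\]
Since $K\sigma$ is flat, Lemma~\ref{lem:cover} applies and gives $\mu(Z)\le C\eps/t^2$.

Apply Proposition~\ref{prop:grad} to $\mu|_Z$ with parameter $N/\eta$. This uses $C_\eta N$ tests. The contribution of $Z$ to $|U(y)-U(z)|$ is then at most
\[
C\,t\cdot\frac{\eps}{t^2}\cdot\frac{\eta}{N}=C\eta\,\eps\,(\sqrt\eps/t)^{1/2}.
\]

\emph{Step 2: the leading term on the remaining set.} Put $X=\B\setminus Z$. By definition,
\begin{equation}\label{eq:cone}
|x_1-b_1|\ge|x'-b'|+2t\qquad\text{for all }x\in X\text{ and all }b\in Y.
\end{equation}
For $x\in X$, let $\kappa(x)$ be the sign of $b_1-x_1$, and put $v_\tau=b+\tau w-x$. By \eqref{eq:cone}, for $|\tau|\le\ell$,
\[
\kappa\langle v_\tau,w\rangle\ge\Big(\frac1{\sqrt2}-\frac1{108}-\frac14\Big)|x-b|\ge\frac{|x-b|}3 .
\]
We integrate $\langle v_\tau,w\rangle/|v_\tau|$ over $[-\ell,\ell]$ and use $H(x)=|v_\tau|^2-\langle v_\tau,w\rangle^2$. This gives
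\begin{equation}\label{eq:split}
|z-x|-|y-x|=\kappa\,\big(2\ell-H(x)g(x)\big),\qquad
g(x)=\int_{-\ell}^{\ell}\frac{d\tau}{|v_\tau|\,(|v_\tau|+\kappa\langle v_\tau,w\rangle)}.
\end{equation}

Add the tests $\one_X$ and $\one_{X\cap\{x_1<it\}}$ for integers $|i|\le8/t+1$. There are at most $CN$ of them. No point of $X$ has $|x_1-b_1|<2t$, so $\kappa\one_X$ is a linear combination of these tests. The term $2\ell\kappa$ therefore contributes no error.

\emph{Step 3: counting cubes.} Let $\beta=\beta(d)>0$ be small. For $b\in Y$, the maximal dyadic cubes $Q$ with $\diam Q\le\beta\dist(b,Q)$ partition $\R^d\setminus\{b\}$. If such a cube has side $s$, then $cs\le|x-b|\le Cs$ for all $x\in Q$. If it also meets $X$, then $ct\le s\le C$.

Let $\mathcal Q$ consist of all cubes that meet $X$ and arise in this way from some $b\in Y$. We claim that $\mathcal Q$ has at most $C/s$ cubes of side $s$. Indeed, consider a slab $\{is\le x_1<(i+1)s\}$ containing one of them, and let $b$ be the point that produced it. Every point $x$ of the slab has $|x_1-b_1|\le Cs$. By \eqref{eq:cone}, all points of $X$ in the slab are within $Cs$ of $b$. So the slab contains at most $C$ of these cubes, and at most $C/s$ slabs meet $\B$.

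For $Q\in\mathcal Q$ of side $s$, put
\[
k_s=\big\lceil\log_2\big(2+s/(\eta\sqrt\eps)\big)\big\rceil .
\]
Add as tests $\one_{Q\cap X}$ times the monomials of degree at most $k_s+1$. Since $s\ge c\sqrt\eps$, their total number is at most
\[
\sum_{\text{dyadic }s\ge ct}\frac Cs(k_s+2)^d
\le C_\eta\sum_{\text{dyadic }s\ge ct}\frac1s\Big(\frac s{\sqrt\eps}\Big)^{1/2}\le C_\eta N .
\]

\emph{Step 4: the remainder.} Fix $\sigma$ and a cube $Q$, of side $s$, in the partition for its midpoint $b$. Suppose $x_0\in Q\cap X$. For small $\beta$, the sign $\kappa$ is constant on $Q\cap X$. With this sign, $g$ extends holomorphically to the complex ball of radius $2\diam Q$ about $x_0$, and both factors in its denominator have modulus at least $|x_0-b|/2$ there. Thus $|g|\le Ct/s^2$ on that ball.

By \eqref{eq:taylor}, a polynomial of degree less than $k_s$ approximates $g$ on $Q$ with error at most $C\eta\sqrt\eps\,t/s^3$. Its product with the quadratic polynomial $H$ is matched on $Q\cap X$, and so is $H$ itself. Since $H\ge0$, it follows that
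\[
\Big|\int_{Q\cap X}Hg\,d(\nu-\mu)\Big|
\le C\eta\frac{\sqrt\eps\,t}{s^3}\int_{Q\cap X}H\,d\mu
\le C\eta\frac{\sqrt\eps}{t}\int_{Q\cap X}j_x(\sigma)\,d\mu .
\]
The last step uses \eqref{eq:curv}. Summing over the disjoint cubes bounds the remainder in \eqref{eq:split} by $C\eta(\sqrt\eps/t)J_\mu(\sigma)$. This is at most $C\eta\,\eps(\sqrt\eps/t)^{1/2}$.
\end{proof}

\begin{proposition}\label{prop:flat}
Let $\mu$ have mass at most $1$ and support in $\B$, and let $0<\eps\le1$. There are at most $C\eps^{-1/2}$ tests such that every matching $\nu$ satisfies
\[
|U(y)-U(z)|\le\tfrac12J_\mu([y,z])+\eps\qquad\text{for all }y,z\in\R^d .
\]
\end{proposition}
\begin{proof}
Take the tests of Lemma~\ref{lem:scale} for all admissible $t$. Their numbers form a geometric series with sum at most $C_\eta\eps^{-1/2}$. Add the tests of Lemma~\ref{lem:far} and Proposition~\ref{prop:grad}, so that $|U(y)|\le\eta\eps$ for $|y|\ge8$ and $U$ is $\eta\sqrt\eps$-Lipschitz. The total remains at most $C_\eta\eps^{-1/2}$.

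First let $[y,z]$ be flat. At the cost of an error $4\eta\eps$, we may replace it by its intersection with $8\B$; if that is empty, the bound below is immediate. Let $L\le16$ be the length of the resulting segment.

For each endpoint and each $j\ge1$, consider the part at distance between $2^{-j-1}L$ and $2^{-j}L$ from that endpoint. Cut it into $K$ equal pieces. The $K$-fold dilate of each piece lies in the segment, and so is flat. Keep the pieces of length at least $\sqrt\eps$. At most $2K$ of them have length in any given $(t/2,t]$, and what remains at each end has length at most $2K\sqrt\eps$. Lemma~\ref{lem:scale} and the Lipschitz bound give
\[
|U(y)-U(z)|\le C\eta\eps\Big(1+\sum_{\text{dyadic }t\ge\sqrt\eps}(\sqrt\eps/t)^{1/2}\Big)\le C\eta\eps .
\]
Fix $\eta=\eta(d)$ so that this is at most $\eps/4$.

Now let $[y,z]$ be arbitrary, and put $J=J_\mu([y,z])$. On this segment, the chord of $F_\mu$ minus $F_\mu$ is concave, vanishes at the ends, and equals $J/2$ at the midpoint. Its maximum is therefore at most $J$. We can cut the segment into at most $2+2J/\eps$ pieces on which this function is monotone and varies by at most $\eps$. Each such piece is flat. Adding the errors gives $|U(y)-U(z)|\le\eps/2+J/2$.
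\end{proof}

We next pass to unbounded supports and relative errors.

\begin{theorem}\label{thm:laws}
Let $\mu$ be a probability measure on $\R^d$ with finite first moment, and let $0<\eps<1$.
\begin{enumerate}
\item[(a)] There is a probability measure $\nu$ on at most $C\eps^{-d/(d+1)}$ points of $\supp\mu$ with $|U|\le\eps F_\mu$ everywhere.
\item[(b)] There is a probability measure $\nu$ on at most $C\eps^{-1/2}$ points of $\supp\mu$ with
\[
|U(y)-U(z)|\le\tfrac12J_\mu([y,z])+\eps\big(F_\mu(y)+F_\mu(z)\big)\qquad\text{for all }y,z\in\R^d .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to prove the inequalities with $C\eps$ in place of $\eps$, for $\eps\le1/2$. We may assume that $\mu$ is not a Dirac measure. Translate and scale so that $\min F_\mu=F_\mu(0)=1$. Then
\begin{equation}\label{eq:growth}
F_\mu(y)\ge\max\{1,|y|-1\}\ge(1+|y|)/3 .
\end{equation}

Put $L=\lceil\log_2(1/\eps)\rceil$. Partition $\R^d$ into $A_0=\B$, the shells $A_j=2^j\B\setminus2^{j-1}\B$ for $1\le j\le L$, and the remainder $A_\infty$. Markov's inequality gives $\mu(A_j)\le2^{1-j}$ and $\mu(A_\infty)\le\eps$. Take the indicators of these sets as tests, and let $U_j$ be the contribution of $A_j$ to $U$.

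For $0\le j\le L$, rescale $\mu|_{A_j}$ by $2^{-j}$ in space and by $2^{j-1}$ in mass. Apply Corollary~\ref{cor:values} or Proposition~\ref{prop:flat} with accuracy $2^{j-1}\eps\le1$. We obtain, respectively,
\begin{equation}\label{eq:shell}
|U_j|\le2^j\eps\qquad\text{or}\qquad|U_j(y)-U_j(z)|\le\tfrac12J_{\mu|_{A_j}}([y,z])+2^j\eps .
\end{equation}
The numbers of tests decrease geometrically with $j$, so their sum has the required order.

For $1\le j\le L$, add the Taylor coefficients of $y\mapsto|y-x|$ at $y=0$ of order less than $2L$, regarded as functions of $x\in A_j$. These are at most $CL^{d+1}\le C\eps^{-1/2}$ tests in all. By \eqref{eq:taylor},
\begin{equation}\label{eq:inner}
|U_j(y)|\le16\cdot4^{-L}\le16\eps/L\qquad\text{for }|y|\le2^{j-4}.
\end{equation}
Finally, add the test $|x|\one_{A_\infty}(x)$. Then $U_\infty(0)=0$, and so $|U_\infty(y)|\le2\eps|y|$.

Put $r=1+|y|$ in case (a), and $r=1+|y|+|z|$ in case (b). Use \eqref{eq:shell} when $2^{j-4}<r$, and \eqref{eq:inner} for the other shells. The terms involving $J$ sum to at most $\frac12J_\mu([y,z])$, and the other terms sum to at most $C\eps r$. The result follows from \eqref{eq:growth} and Lemma~\ref{lem:richter}.
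\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take $\eps=Cm^{-\gamma}$, with $C$ large enough that the relevant part of Theorem~\ref{thm:laws} uses at most $m$ points. For $m\ge m_0$ we have $\eps\le1/4$.

If $\lambda_1>\lambda_n$, use part (a). Monotonicity and homogeneity of $\O_{\bm\lambda}$ give $|\hat\rho-\rho|\le\eps\rho$. Hence $\rho(\hat y)\le\frac{1+\eps}{1-\eps}\rho^\star$.

If $\lambda_1=\lambda_n$, use part (b). Let $y^\star$ minimize $\rho$, and put $\Delta=\rho(\hat y)-\rho^\star$. Since $\rho=\lambda_1\sum_i\omega_iF_{\mu_i}$,
\[
\lambda_1\sum_i\omega_iJ_{\mu_i}([\hat y,y^\star])=\rho(\hat y)+\rho^\star-2\rho\big(\tfrac{\hat y+y^\star}2\big)\le\Delta .
\]
Summing the inequalities in (b) and using $\hat\rho(\hat y)\le\hat\rho(y^\star)$, we get
\[
\Delta\le(\hat\rho-\rho)(y^\star)-(\hat\rho-\rho)(\hat y)\le\tfrac12\Delta+\eps(2\rho^\star+\Delta).
\]
Therefore $\Delta\le8\eps\rho^\star$.
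\end{proof}

For regional demands there is also an additive bound, which extends the type of estimate in \cite[Theorem 8]{BM} from one point to $m$ points.

\begin{corollary}\label{cor:regional}
Suppose each $\mu_i$ has bounded support, whose smallest enclosing ball has radius $R_i$. For $m\ge m_0(d)$, there is a deterministic rule of size $m$ such that every minimizer $\hat y$ of $\hat\rho$ satisfies
\[
\rho(\hat y)-\rho^\star\le Cm^{-\gamma}\,\O_{\bm\lambda}(\omega_1R_1,\dots,\omega_nR_n).
\]
\end{corollary}
\begin{proof}
Rescale each ball to $\B$, and apply Lemma~\ref{lem:richter} to the tests of Corollary~\ref{cor:values} or Proposition~\ref{prop:flat}. Put $\Lambda=\O_{\bm\lambda}(\omega_1R_1,\dots,\omega_nR_n)$. In the first case, monotonicity and sublinearity give $|\hat\rho-\rho|\le\eps\Lambda$. In the second, the preceding computation gives $\Delta\le\Delta/2+\eps\Lambda$. Thus $\Delta\le2\eps\Lambda$ in both cases.
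\end{proof}

\section{Spherically Symmetric Demands: Lower Bounds}\label{sec:lower}

Throughout this section, $\mu$ is the uniform law on $\B$ and $F=F_\mu$. Since $d\ge2$, the function $F$ is $C^2$, with Hessian
\[
\nabla^2F(y)=\int\frac{I-u(y-x)u(y-x)^{\top}}{|y-x|}\,d\mu(x).
\]
This matrix is bounded and positive definite. Moreover, $F$ is positive and radial, and $\nabla F(z)$ is a positive multiple of $z$ for $z\ne0$.

We first bound from below the average errors in gradients and values. We then show that solving the surrogate problems accurately would force these errors to be small.

\begin{lemma}\label{lem:average}
There is an annulus $A=\{r_0\le|z|\le R\}$, with $0<r_0<R$ depending only on $d$, such that every probability measure $\nu$ on at most $m$ points satisfies
\[
\int_A|\nabla U|\ge cm^{-1},\qquad\int_A|U|\ge cm^{-1-1/d}.
\]
\end{lemma}
\begin{proof}
Fix a nonzero smooth function $\psi_0\ge0$ with compact support in $(-\frac12,\frac12)^d$. We use the classical representation
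\[
|x|=c_d\int_{\R^d}\big(1-\cos\langle\xi,x\rangle\big)|\xi|^{-d-1}\,d\xi .
\]
By Fourier inversion, it shows that the convolution of $|\cdot|$ with $(-\Delta)^{(d+1)/2}\psi_0$ is a nonzero multiple of $\psi_0$. After integration by parts, a suitable multiple $\Phi_0$ of $\nabla(-\Delta)^{(d-1)/2}\psi_0$ thus satisfies
\[
\psi_0(x)=\int\langle\Phi_0(y),u(y-x)\rangle\,dy .
\]
For odd $d$, the smooth function $(-\Delta)^{(d-1)/2}\psi_0$ has compact support. For even $d$, it equals a constant times $\psi_0*|\cdot|^{1-2d}$ outside $\supp\psi_0$. In both cases,
\[
|\Phi_0(y)|\le C(1+|y|)^{-2d},\qquad|\operatorname{div}\Phi_0(y)|\le C(1+|y|)^{-2d-1}.
\]
These bounds also justify the integrations above.

Fix a cube inside $\{1/4\le|x|\le1/2\}$. Divide it into between $2m$ and $Cm$ equal subcubes, whose side $h$ has order $m^{-1/d}$. At least half of them contain no atom of $\nu$ in their interior. Summing over the centers $b$ of these empty subcubes, put
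\[
\psi(x)=\sum_b\psi_0\Big(\frac{x-b}h\Big),\qquad\Phi(y)=h^{-d}\sum_b\Phi_0\Big(\frac{y-b}h\Big).
\]
Then, for a constant $c_0=c_0(d)>0$,
\[
c_0\le\int\psi\,d(\mu-\nu)=-\int\langle\Phi,\nabla U\rangle .
\]
Summing the decay estimates over the grid gives $|\Phi|\le Ch^{-d}$ and $|\operatorname{div}\Phi|\le Ch^{-d-1}$ everywhere. It also gives $|\Phi(y)|\le C(1+|y|)^{-2d}$ when $|y|\le1/8$ or $|y|\ge1$, uniformly in $h$.

Since $|\nabla U|\le2$, we can choose $r_0$ and $R$, depending only on $d$, so that the integral of $|\Phi||\nabla U|$ outside $\{2r_0\le|y|\le R/2\}$ is at most $c_0/2$. Let $0\le\chi\le1$ be a fixed smooth function supported in $A$ and equal to $1$ on this smaller annulus. Then
\[
\frac{c_0}2\le\Big|\int\chi\langle\Phi,\nabla U\rangle\Big|=\Big|\int U\operatorname{div}(\chi\Phi)\Big| .
\]
The two expressions are at most $Ch^{-d}\int_A|\nabla U|$ and $Ch^{-d-1}\int_A|U|$, respectively.
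\end{proof}

In particular, the rates in Proposition~\ref{prop:grad} and Theorem~\ref{thm:laws}(a) cannot be improved.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Normalize $\sum_i\lambda_i=1$. Constants may now depend on $n$ and $\bm\lambda$.

\emph{The instances.} If $\lambda_1=\lambda_n$, let $\Theta=\{1/n\}$. Otherwise let $\Theta$ consist of two distinct points of $(\lambda_n,\lambda_1)$. Put
\[
\Omega=\{r_0/2\le|z|\le2R\},\qquad\Omega'=\{3r_0/4\le|z|\le3R/2\}.
\]
For $z\in\Omega$ and $\theta\in\Theta$, define
\[
\omega=\frac{\theta}{1-\theta}|\nabla F(z)|,\qquad a=z+\frac{F(z)}{\omega}\,u(z),\qquad g(y)=\omega|y-a| .
\]
The first demand has law $\mu$ and weight $1$. The other $n-1$ demands are all at $a$, each with weight $\omega$. Then
\[
\rho=\max_{\lambda_n\le\tau\le\lambda_1}\{\tau F+(1-\tau)g\},\qquad
g(z)=F(z),\qquad\theta\nabla F(z)+(1-\theta)\nabla g(z)=0 .
\]
Thus $z$ is optimal and $\rho^\star=F(z)$. The numbers $\omega$, $|a-z|$ and $F(z)$ lie between positive constants. In particular, $g$ has bounded second derivatives on a ball of fixed radius about $z$.

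Strong convexity of $F$ on bounded sets gives
\begin{equation}\label{eq:quad}
\rho(y)-\rho^\star\ge c\min\{1,|y-z|^2\}.
\end{equation}
If $\lambda_1>\lambda_n$, comparing the maximum over $\tau$ with its value at $\theta$ also gives
\begin{equation}\label{eq:kink}
\rho(y)-\rho^\star\ge c|F(y)-g(y)| .
\end{equation}

Let $\nu$ be a realization of the rule on the first demand. Its distribution does not depend on $(z,\theta)$, and $\hat\rho$ is obtained by replacing $F$ with $F_\nu$. Let $y_\theta(z)$ be a minimizer of $\hat\rho$ with the least true gap, and let $E_\theta(z)$ be this gap. The function $E_\theta$ is lower semicontinuous in $z$ and in the atoms and masses of $\nu$, and hence measurable.

We shall prove that every $\nu$ on at most $m$ points satisfies
\begin{equation}\label{eq:goal}
\bar E:=\sum_{\theta\in\Theta}\int_\Omega E_\theta(z)\,dz\ge cm^{-\gamma}.
\end{equation}
Taking expectations then produces one instance $(z,\theta)$ with expected gap at least $cm^{-\gamma}$. This suffices because $\rho^\star\le C$.

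When $\theta$ is fixed, we write $E$ for $E_\theta$, extended by zero outside $\Omega$. Let $\mathcal M$ be the Hardy--Littlewood maximal operator, which satisfies $\|\mathcal Mf\|_2\le C\|f\|_2$ \cite{Stein}.

\emph{Case 1: $\lambda_1=\lambda_n$.} Let $z\in A$ be a point at which $F_\nu$ is differentiable and $v=\nabla U(z)\ne0$. Put $r=\eta|v|\le2\eta$, where $\eta$ is a small constant. Let $B_z\subset\Omega$ be the ball of radius $r/4$ about $z+ru(v)$.

Take $\zeta\in B_z$ and $y=y_\theta(\zeta)$, and suppose that $|y-\zeta|\le r/4$. Then $|y-z|\le2r$ and $\langle v,y-z\rangle\ge r|v|/2$. Optimality of $y$ in the surrogate of instance $\zeta$ gives
\[
q:=-\frac{1-\theta}{\theta}\nabla g(y)\in\partial F_\nu(y).
\]
The expression defining $q$ equals $\nabla F(\zeta)$ when evaluated at $\zeta$. Hence $|q-\nabla F(z)|\le Cr$. By monotonicity of $\partial F_\nu$,
\[
0\le\langle q-\nabla F_\nu(z),y-z\rangle=\langle q-\nabla F(z),y-z\rangle-\langle v,y-z\rangle\le Cr^2-\frac{r^2}{2\eta}.
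\]
This is impossible for small $\eta$.

Therefore $|y_\theta(\zeta)-\zeta|>r/4$ for every $\zeta\in B_z$, and \eqref{eq:quad} gives $E\ge cr^2$ on $B_z$. It follows that $|\nabla U|\le C\mathcal M\sqrt E$ almost everywhere on $A$. By Lemma~\ref{lem:average} and the Cauchy--Schwarz inequality,
\[
cm^{-2}\le\int_A|\nabla U|^2\le C\bar E .
\]

\emph{Case 2: $\lambda_1>\lambda_n$.} We proceed in three steps.

\emph{Step 1: for every $\delta>0$ there is $\delta_0>0$, independent of $m$, such that $\bar E\le\delta_0$ implies $\sup_\Omega|U|\le\delta$.}

Otherwise there are finitely supported probability measures $\nu_k$ with $\bar E\to0$ and $\sup_\Omega|U|>\delta$. Pass to a subsequence with the following properties.
\begin{itemize}
\item For almost every $z\in\Omega$ and both $\theta\in\Theta$, we have $E_\theta(z)\to0$. By \eqref{eq:quad}, $y_\theta(z)\to z$.
\item The $1$-Lipschitz functions $F_{\nu_k}-F_{\nu_k}(0)$ converge locally uniformly to a convex function $\Psi$, and $F_{\nu_k}(0)\to b\in[0,\infty]$.
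\item All limit points of minimizers of the $F_{\nu_k}$ lie on one line $\mathcal L$.
\end{itemize}
The last property can be arranged because the minimizers of each $F_{\nu_k}$ lie on a line. Indeed, by \eqref{eq:curv}, any two distinct minimizers are collinear with all the atoms. A subsequence of these lines either converges or leaves every compact set.

Take $z\in\Omega\setminus\mathcal L$ at which the first property holds and $\Psi$ is differentiable. Suppose that $\Psi(z)+b\ne F(z)$. For large $k$, the function $F_{\nu_k}-g$ has constant sign on a fixed neighborhood of $z$. The sign is the same for both values of $\theta$, because $g(z)=F(z)$ for both.

Hence there is $\tau\in\{\lambda_n,\lambda_1\}$, independent of $\theta$, such that $y_\theta(z)$ minimizes $\tau F_{\nu_k}+(1-\tau)g$. Since $z\notin\mathcal L$, we have $\tau\ne1$. Subgradients of $F_{\nu_k}$ at points tending to $z$ converge to $\nabla\Psi(z)$ \cite[Theorem 24.5]{Rock}. Passing to the limit in the optimality condition gives
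\[
\tau\nabla\Psi(z)=(1-\tau)\frac{\theta}{1-\theta}\nabla F(z)\qquad\text{for both }\theta\in\Theta .
\]
This is impossible, because $\nabla F(z)\ne0$.

Thus $\Psi+b=F$ almost everywhere on $\Omega$, and by continuity everywhere on $\Omega$. So $F_{\nu_k}\to F$ uniformly there, a contradiction.

\emph{Step 2: the surrogate optimum is at a tie.} Fix a small constant $\delta$ and one $\theta\in\Theta$. If $\bar E>\delta_0$, then \eqref{eq:goal} holds. We may therefore assume that $|U|\le\delta$, and hence $|\hat\rho-\rho|\le\delta$, on $\Omega$.

Let $z\in\Omega'$ and $y=y_\theta(z)$. Convexity of $\hat\rho$ and \eqref{eq:quad} give $|y-z|\le C\sqrt\delta$. We claim that $F_\nu(y)=g(y)$.

If not, $y$ minimizes $\tau F_\nu+(1-\tau)g$ for some $\tau\in\{\lambda_n,\lambda_1\}$. But the gradient of $\tau F+(1-\tau)g$ at $z$ has norm
\[
|\tau-\theta|\,|\nabla F(z)-\nabla g(z)|\ge c .
\]
For small $\delta$, a step of fixed small length from $y$ stays in $\Omega$ and decreases this function by more than $2\delta$. The same step decreases $\tau F_\nu+(1-\tau)g$, a contradiction.

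Consequently $U(y)=g(y)-F(y)$. By \eqref{eq:quad} and \eqref{eq:kink},
\begin{equation}\label{eq:tie}
|U(y_\theta(z))|+|y_\theta(z)-z|^2\le CE(z)\qquad(z\in\Omega').
\end{equation}

\emph{Step 3: from surrogate optima to all points.} Let $z\in A$, and suppose first that $U(z)=-\alpha<0$. Put $\bar z=z+\frac\alpha2u(z)$. Since $F_\nu$ is $1$-Lipschitz and $\alpha\le\delta$ is small,
\[
F_\nu(\bar z)\le F(z)-\alpha/2,\qquad g(\bar z)=F(z)-\omega\alpha/2 .
\]
Thus $\hat\rho(\bar z)\le F(z)-c\alpha$. On the other hand, at $y=y_\theta(z)$ we have
\[
\hat\rho(y)=g(y)\ge\theta F(y)+(1-\theta)g(y)-|F(y)-g(y)|\ge F(z)-CE(z).
\]
Since $\hat\rho(y)\le\hat\rho(\bar z)$, we conclude that $\alpha\le CE(z)$.

Suppose next that $U(z)=\alpha>0$ and that $F_\nu$ is differentiable at $z$. Write $\nabla U(z)=|\nabla U(z)|\,e$ with $|e|=1$. Convexity of $F_\nu$ and the bound on $\nabla^2F$ give
\[
U(y)\ge\alpha+\langle\nabla U(z),y-z\rangle-C|y-z|^2\qquad(y\in\R^d).
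\]
Put $r=\eta\sqrt\alpha$ for a small constant $\eta$, and let $B_z\subset\Omega'$ be the ball of radius $r/4$ about $z+re$.

Take $\zeta\in B_z$ and $y=y_\theta(\zeta)$. If $|y-\zeta|>r/4$, then \eqref{eq:tie} gives $E(\zeta)\ge c\alpha$. Otherwise $\langle\nabla U(z),y-z\rangle\ge0$ and $|y-z|\le2r$. In that case $U(y)\ge\alpha/2$, and \eqref{eq:tie} again gives $E(\zeta)\ge c\alpha$. Hence $\sqrt\alpha\le C\mathcal M\sqrt E(z)$.

Combining the two signs, we have $|U|\le CE+C(\mathcal M\sqrt E)^2$ almost everywhere on $A$. Lemma~\ref{lem:average} now yields
\[
cm^{-1-1/d}\le\int_A|U|\le C\bar E .
\]
This proves \eqref{eq:goal} and the theorem.
\end{proof}

In these instances $R_1=\omega_1=1$, all other radii vanish, and $\rho^\star$ has constant order. The rates in Corollary~\ref{cor:regional} are therefore optimal as well.

\section{Conclusions}\label{sec:conc}

For Euclidean distances in fixed dimension $d\ge2$, Theorem~\ref{thm:main} determines how far separate discretization of the demands can be improved. The \texttt{median} objective of \cite{BM} requires $\Theta(\eps^{-1/2})$ points per demand in the worst case. Its \texttt{center}, \texttt{halfsum} and \texttt{halfcentdian} objectives require $\Theta(\eps^{-d/(d+1)})$, as does every other non-constant convex ordered objective. In the plane, the corresponding error rates are $m^{-2}$ and $m^{-3/2}$.

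The difference comes from ties. Once two ordered weights differ, the optimum can lie where two expected distances agree, and the location is then sensitive to errors in their values. With equal ordered weights, only differences of values matter, and the curvature of the objective absorbs most of their error.

Our upper bounds use knowledge of each demand law and allow unequal masses at the selected points. Their constants grow rapidly with $d$, and we have not given an efficient procedure for finding the tests of Lemma~\ref{lem:scale}. Natural next questions are whether the min-sum rate admits such a procedure, how its constant must depend on the dimension, and what replaces it for other norms.

\begin{thebibliography}{99}\small

\bibitem{AS} P. Afshani and C. Schwiegelshohn. Optimal coresets for low-dimensional geometric median. \emph{Proc. ICML}, PMLR 235, 262--270, 2024.

\bibitem{Arya} S. Arya, D. Mount, N. Netanyahu, R. Silverman and A. Wu. An optimal algorithm for approximate nearest neighbor searching in fixed dimensions. \emph{J. ACM} 45, 1998.

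\bibitem{Baker} D. Baker, V. Braverman, L. Huang, S. Jiang, R. Krauthgamer and X. Wu. Coresets for clustering in graphs of bounded treewidth. \emph{Proc. ICML}, 2020.

\bibitem{Bak} N. S. Bakhvalov. On the approximate calculation of multiple integrals. \emph{Vestnik MGU}, 1959; English translation in \emph{J. Complexity} 31, 2015.

\bibitem{BT} C. Bayer and J. Teichmann. The proof of Tchakaloff's theorem. \emph{Proc. Amer. Math. Soc.} 134, 2006.

\bibitem{BM} V. Blanco and M. Mart\'inez-Ant\'on. Structural and solution analysis for the ordered Weber problem under spatial uncertainty. arXiv:2511.01481, 2025.

\bibitem{BS} J. F. Bonnans and A. Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem{CKP} A. Carmel, R. Krauthgamer and N. Petruschka. Optimal stable coresets for geometric median via uniform sampling. arXiv:2606.30348, 2026.

\bibitem{CMP} E. Carrizosa, M. Mu\~noz-M\'arquez and J. Puerto. The Weber problem with regional demand. \emph{European J. Oper. Res.} 104, 1998.

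\bibitem{CDPX} A. Cohen, R. DeVore, P. Petrushev and H. Xu. Nonlinear approximation and the space $BV(\R^2)$. \emph{Amer. J. Math.} 121, 1999.

\bibitem{ENV} N. Edelen, A. Naber and D. Valtorta. Quantitative Reifenberg theorem for measures. arXiv:1612.08052, 2016.

\bibitem{FLRT} R. L. Francis, T. J. Lowe, M. B. Rayco and A. Tamir. Aggregation error for location models: survey and analysis. \emph{Ann. Oper. Res.} 167, 2009.

\bibitem{Geo} A. M. Geoffrion. Objective function approximations in mathematical programming. \emph{Math. Programming} 13, 1977.

\bibitem{GR} L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. \emph{J. Comput. Phys.} 73, 1987.

\bibitem{HHHW} L. Huang, R. Huang, Z. Huang and X. Wu. On coresets for clustering in small dimensional Euclidean spaces. \emph{Proc. ICML}, 2023; arXiv:2302.13737.

\bibitem{Jones} P. W. Jones. Rectifiable sets and the traveling salesman problem. \emph{Invent. Math.} 102, 1990.

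\bibitem{MJ} S. Mak and V. R. Joseph. Support points. \emph{Ann. Statist.} 46, 2018.

\bibitem{NP} S. Nickel and J. Puerto. \emph{Location Theory: A Unified Approach}. Springer, 2005.

\bibitem{Richter} H. Richter. Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten. \emph{Bl\"atter der DGVFM} 3, 1957.

\bibitem{Rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Stein} E. M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

\end{thebibliography}

\end{document}
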